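# Convergence of threshold-linear networks beyond acyclic graphs, and how one bidirectional edge can break it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lienkaemper proved that every trajectory of a combinatorial threshold-linear network (CTLN) on a directed acyclic graph converges to a fixed point. We extend this to all graphs whose terminal strongly connected components are symmetric and whose other components each have a target, an outside vertex receiving an edge from the whole component. The non-terminal components may have any internal structure. They fall silent in finite time, and the convergence is exponential. The target hypothesis cannot be dropped: for all parameter values, there is a CTLN with a stable limit cycle whose only directed cycle is one bidirectional edge. We also construct competitive threshold-linear networks with stable limit cycles on robust motifs of both types DAG1 and DAG2. Of Lienkaemper's three conjectures on these networks, we thus prove one and disprove two.

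## 1 Introduction

When does the connectivity of a neural circuit force its activity to settle down? We study this question for competitive threshold-linear networks (TLNs),
$$\dot x=-x+[Wx+\theta\mathbf 1]_+,\qquad x(0)\ge0,\tag{1}$$
where $\theta>0$, $W_{ii}=0$ and $W_{ij}\le0$. We call (1) a *weighted CTLN* on a directed graph $G$ if, for $i\ne j$,
$$W_{ij}=\begin{cases}-1+\varepsilon_{ij}&\text{if } j\to i,\\ -1-\delta_j&\text{otherwise,}\end{cases}\qquad 0<\varepsilon_{ij}<1,\quad\delta_j>0 .$$
A *CTLN* is the case $\varepsilon_{ij}=\varepsilon$, $\delta_j=\delta$. We will not need the customary restriction $\varepsilon<\delta/(1+\delta)$.

Lienkaemper [1, Theorems 10.2 and 10.3] showed that all trajectories of a CTLN converge if $G$ is a directed acyclic graph (DAG), or a DAG feeding into a connected symmetric graph. The same chapter poses three conjectures.

- **Conjecture 10.1.** A CTLN can have a dynamic attractor only if its graph has a *proper* directed cycle, meaning one that uses a one-way edge.
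- **Conjecture 10.2.** In any CTLN, the activity of a proper source (a source with an outgoing edge) tends to zero.
- **Conjecture 10.3.** In a competitive TLN whose graph lies in the family DAG1 or DAG2, the unique fixed point attracts all trajectories.

We generalize the convergence theorems and decide all three conjectures.

By a *component* we mean a strongly connected component. It is *terminal* if no edge leaves it, and *symmetric* if all its edges are bidirectional. A *target* of a vertex set $S$ is a vertex $k\notin S$ such that $j\to k$ for all $j\in S$, and $\varepsilon_{kj}\ge\varepsilon_{ij}$ for every edge $j\to i$ inside $S$. The second condition is automatic in a CTLN, and also when $|S|=1$. Neuron $i$ is *silent* when $(Wx)_i+\theta\le0$, so that $\dot x_i=-x_i$. Put
$$\beta=\sum_j(1+\delta_j),\qquad \mu=\min\{1,\ \min\delta_j,\ \min\varepsilon_{ij}\}.$$

**Theorem 1.** *In a weighted CTLN, let $\omega$ be a nonempty vertex set that receives no edges from its complement $\tau$. Suppose every component contained in $\omega$ has a target. Let $\ell$ be the largest number of components met by a directed path in $\omega$. If $R\ge1$ and $x_i(0)\le R\theta$ for all $i$, then all of $\omega$ is silent for*
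$$t\ge C\ell\mu^{-1}\log(R\beta/\mu),$$
*where $C$ is an absolute constant. The bounded trajectories defined for all real times are exactly those of the subnetwork on $\tau$, extended by zero.*

Taking $\omega$ to be one proper source proves Conjecture 10.2. For fixed $\varepsilon,\delta,R$, the time bound is $O(\ell\log|G|)$. Theorem 1 leads to our convergence theorem.

**Theorem 2.** *In a weighted CTLN, suppose every non-terminal component has a target. Let $\tau$ be the union of the terminal components, and suppose there are $d_i>0$ with $d_iW_{ij}=d_jW_{ji}$ for all $i,j\in\tau$. Then every trajectory converges exponentially fast to a fixed point supported in $\tau$. In particular, this holds for*

1. *every CTLN whose terminal components are symmetric and whose other components have targets;*
2. *every weighted CTLN on a DAG.*

Case 1 contains both convergence theorems of [1], with no connectivity assumption. It also allows upstream components that would oscillate in isolation.

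Next we show what can happen without a target. A *feedforward extension* of a graph $H$ is obtained by adding vertices one at a time, each receiving edges from earlier vertices and sending none back. A *stable limit cycle* is a nonconstant periodic orbit that attracts a neighborhood exponentially.

**Theorem 3.** *Fix $\delta>0$ and $0<\varepsilon<1$. Suppose $H$ contains a bidirectional clique with at least two vertices and no target. Then some feedforward extension of $H$ has a CTLN with these parameters that has a stable limit cycle.*

When $H$ is a single bidirectional edge, the resulting graph has no proper directed cycle, and deleting one arrow makes it a DAG. So Conjecture 10.1 fails for every choice of parameters. Theorems 2 and 3 combine into a dichotomy.

**Corollary 4.** *Fix $\varepsilon,\delta$, and let every component of $H$ be a clique. All trajectories converge in the CTLN of every feedforward extension of $H$ if and only if every component of $H$ with at least two vertices has a target.*

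Finally, a competitive TLN has a graph $G_W$, with $j\to i$ when $W_{ij}>-1$. Following [2], a graph is in *DAG1* if it is a DAG on at least two vertices in which one vertex receives edges from all the others. It is in *DAG2* if it consists of a nonempty DAG and a 2-clique that sends no edges to the DAG, with one clique vertex receiving edges from all the others.

**Theorem 5.** *Each of DAG1 and DAG2 contains a graph $G$ such that a nonempty open set of competitive matrices $W$ with $G_W=G$ gives TLNs with a stable limit cycle.*

This disproves Conjecture 10.3.

Section 2 reviews earlier work, and Section 3 proves Theorems 1 and 2. Section 4 develops a tool for building limit cycles, which we apply to CTLNs in Section 5 and to competitive TLNs in Section 6. Section 7 lists open questions.

## 2 Past results and notation

Hahnloser, Seung and Slotine [3] used a Lyapunov function to rule out dynamic attractors in symmetric competitive TLNs. CTLNs were introduced in [4], and a stable limit cycle for the directed 3-cycle was established in [5].

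Most graph-theoretic results concern fixed points. These include the rules for sources, targets and domination in [6], the theory of directional graphs in [7], and Curto's extension of domination to neuron-dependent parameters [8]. Geneson [9] recently found stable fixed points that are not supported on cliques. Nondegenerate competitive TLNs on DAG1 and DAG2 have a unique fixed point, which is stable [2, Corollary 1.9]. A different global stability conjecture, stated through a matrix condition, was disproved in [10].

The closest work to ours is [1, Chapter 10]. Besides the convergence theorems, it shows that *some* source dies when every vertex is reachable from a source. We read its Theorem 10.3 as in its proof, with edges running from the acyclic part to the symmetric part. The printed statement reverses this direction, and by Theorem 3 the reversed version is false.

Write $y^\pm=[\pm y]_+$. We use the standard change of variables $y=Wx+\theta\mathbf 1$ [11], which turns (1) into
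$$\dot y=-y+\theta\mathbf 1+Wy^+.\tag{2}$$
A stable limit cycle $y(t)$ of (2) gives one of (1). Indeed, let $x(t)\geq 0$ be the periodic solution of $\dot x=-x+y^+$. Then $Wx+\theta\mathbf 1-y$ is periodic and decays like $e^{-t}$, so it vanishes. Stability transfers through the stable linear equation $\dot x=-x+y^+$. Changing $\theta$ only rescales trajectories.

## 3 Main results: convergence

### 3.1 Components with a target die

We split the weights into global inhibition and nonnegative excitation. The key observation is that the global inhibition soon exceeds the external drive and stays above it. From then on, a neuron can be switched on only by an active in-neighbor. A component with no active inputs must therefore stay active at all times or fall silent for good. The first option is impossible when it has a target. To see this we use a version of the local Lyapunov functions of [1], written in the variables $y$.

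Let $B_{jj}=\delta_j$, let $B_{ij}=\delta_j+\varepsilon_{ij}$ if $j\to i$, and let $B_{ij}=0$ otherwise. Then (2) reads
$$\dot y_i=y_i^-+(By^+)_i-V,\qquad V=\sum_j(1+\delta_j)y_j^+-\theta.\tag{3}$$
Fix a trajectory with $0\le x_i(0)\le R\theta$. These bounds persist, so $|y_i|\le\beta R\theta$. Inequalities for derivatives of Lipschitz functions are meant almost everywhere.

**Lemma 6.** *Let $v_0=\mu\theta/(2\beta)$ and $T_0=\log(\beta R)+4/\mu$. Then $V\ge v_0$ for all $t\ge T_0$.*

*Proof.* While every neuron is silent, $\dot y_i=\theta-y_i$. Since $\theta-y_i(0)\le\beta R\theta$, we have $V>-\theta$ at some time before $\log(\beta R)+1$.

When $V>-\theta$, put $\beta'=\sum_{i:y_i>0}(1+\delta_i)\in[1,\beta]$. Summing (3) over the active neurons, with weights $1+\delta_i$, gives
$$\dot V\ge\mu(V+\theta)-\beta'V .$$
The right side is at least $\mu\theta/2$ whenever $-\theta<V\le v_0$. So $V$ reaches $v_0$ within a further time $3/\mu$, and cannot drop below it. ∎

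**Lemma 7.** *Let $S$ have a target, and let $t_0\ge T_0$. Suppose every vertex outside $S$ with an edge into $S$ is silent for $t\ge t_0$. Then all of $S$ is silent for*
$$t\ge t_0+1+\tfrac2\mu\bigl(1+\log(8R\beta^3/\mu)\bigr).$$

*Proof.* Put $m=\max_{j\in S}y_j$ and $m_0=v_0/(2\beta)$. For $t\ge t_0$, equation (3) and Lemma 6 give
$$\dot m\le m^-+\beta m^+-v_0 .$$
Thus $\dot m\le-v_0/2$ whenever $|m|\le m_0$. Once $m\le m_0$, it becomes nonpositive within one time unit and remains so.

It remains to bound how long $m>m_0$ can last. Let $k$ be the target, let $j\in S$ attain the maximum, and put $D=y_k-m$. We have $B_{kl}\ge B_{jl}$ for all $l\in S$, and $B_{kj}-B_{jj}=\varepsilon_{kj}$. Hence
$$\dot D\ge y_k^-+\delta_ky_k^++\varepsilon_{kj}m\ \ge\ \mu(|y_k|+m)\ \ge\ \mu\max(|D|,m_0).$$
Since $|D|\le2\beta R\theta$, this lasts for time at most $\frac2\mu(1+\log(2\beta R\theta/m_0))$. ∎

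*Proof of Theorem 1.* Apply Lemma 7 to the components in $\omega$, by induction on the number of components in a longest path ending there. This takes $\ell$ rounds. Since $\beta\ge2$, the stated time bound follows.

On a bounded trajectory defined for all real times, $\omega$ is therefore always silent. So $x_\omega(t)=e^{-t}x_\omega(0)$, and boundedness forces $x_\omega=0$.

Conversely, take such a trajectory of the subnetwork on $\tau$, and put $v=\sum_{j\in\tau}(1+\delta_j)x_j-\theta$. Then $\dot v=-v+V$, and $V>0$ at all times by Lemma 6. As $v$ is bounded, it is positive. After extending by zero, every $j\in\omega$ has $y_j=-v<0$, so the extension solves (1). ∎

### 3.2 The terminal components converge

The next proof combines the usual quadratic energy with the error-bound argument of Luo and Tseng [12]. We use Hoffman's theorem [13]: the distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining linear equations and inequalities.

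**Lemma 8.** *Let $M$ be symmetric, and let $x(t)\ge0$ be a bounded solution of $\dot x=-x+[Mx+h+O(e^{-t})]_+$. Then $x(t)$ converges exponentially fast to a solution of $x=[Mx+h]_+$.*

*Proof.* Put $E=\frac12x^T(I-M)x-h^Tx$, $g=\nabla E$ and $f_i=-\min(x_i,g_i)$. Then $\dot x=f+O(e^{-t})$, and $\rho:=-g\cdot f\ge|f|^2$. For a suitable $C_1>0$, the function $\Phi=E+2C_1e^{-t}$ satisfies
$$\dot\Phi\le-\rho-C_1e^{-t}.$$
So $\Phi$ decreases to a limit $E_\infty$, and $\int|f|^2dt<\infty$. Since $f$ is Lipschitz in time, $f\to0$.

For each index set $J$, consider the polyhedron
$$P_J=\{x:\ g_i=0\le x_i\ (i\in J),\quad x_i=0\le g_i\ (i\notin J)\}.$$
The identity $E(x)-E(x')=\frac12(g(x)+g(x'))\cdot(x-x')$ shows that $E$ is constant on $P_J$.

Take $J=\{i:g_i<x_i\}$. The point $x(t)$ violates each relation defining $P_J$ by at most $|f|$. By compactness, $P_J$ is nonempty for large $t$. Hoffman's theorem then gives $x^*\in P_J$ with $|x-x^*|=O(|f|)$, and
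$$E(x)-E(x^*)=\sum_{i\notin J}g_ix_i+O(|f|^2)=O(\rho).$$
The quantity $E(x^*)$ takes finitely many values and tends to $E_\infty$, so it eventually equals $E_\infty$. Then $\Phi-E_\infty\le-C_2\dot\Phi$, and $\Phi-E_\infty$ decays exponentially. Finally, $\int_t^{t+1}|f|\le(\Phi(t)-E_\infty)^{1/2}$. Hence $\int_t^\infty|\dot x|$ decays exponentially, and the limit has $f=0$. ∎

*Proof of Theorem 2.* By Theorem 1, the rates outside $\tau$ are $O(e^{-t})$. The variables $\sqrt{d_i}\,x_i$, $i\in\tau$, then satisfy Lemma 8. In case 1, take $d_i=1$. In case 2, any out-neighbor of a vertex is a target and $\tau$ is the set of sinks, so take $d_i=1+\delta_i$. ∎

## 4 Networks with large pools

Our limit cycles use large groups of neurons with identical inputs, which we call *pools*. As the pools grow, only one is active at a time. The limiting dynamics are a variant of best-response dynamics from game theory [14].

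Fix $\gamma\ge1$ and finite sets $\mathcal S$ of *small cells* and $\mathcal P$ of *pools*; both kinds are called cells. Fix real numbers $A_{is}$ and $w_{ik}$, for each cell $i$, $s\in\mathcal S$ and $k\in\mathcal P$. The *switched system* has one variable $y_i$ per cell, subject to $\max_{k\in\mathcal P}y_k=0$. While the pool $k$ with $y_k=0$ is the *leader*,
$$\dot y_i=-y_i+\gamma y_i^++I_i-V,\qquad I_i=w_{ik}+\sum_{s\in\mathcal S}A_{is}y_s^+,\qquad V=I_k.\tag{4}$$
We write $\mathbb 1_k$ for the indicator that $k$ leads.

A *transversal cycle* is a periodic solution with a finite, positive number of changes of leader per period, and a unique leader between changes. At a change from $k$ to $l$, the other pools must be negative, and $y_l-y_k$ must have positive derivative on both sides. There is then a return map on the section $y_k=y_l=0$.

To linearize along the cycle, replace the derivative of $[\,\cdot\,]_+$ at $y_s(t)$ by a measurable $\chi_s(t)\in[0,1]$ that equals $1$ where $y_s>0$ and $0$ where $y_s<0$. Each such choice, with the usual corrections for switching times, gives a linearized return map. The cycle is *stable* if these maps are uniformly contracting in some norm. If the small cells have finitely many zeros, there is only one such map, the derivative of the return map.

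A *realization* of (4) is a sequence of TLNs, indexed by $N$, with $\theta=\gamma N$ and the following properties.

- Each small cell $s$ has a fixed number $|s|$ of neurons, and each pool has $N^2$.
- Two neurons in one cell receive the same weight from any third neuron. Their two mutual weights are equal, with value $-\gamma+o(1)$.
- For a neuron $v$ in cell $i$, the sum of $W_{vu}+\gamma$ over $u\neq v$ in a small cell $s$ is $A_{is}$. The sum over $u\ne v$ in a pool $k$ is $N(w_{ik}+o(1))$.

**Lemma 9.** *Suppose (4) has a stable transversal cycle on which each cell with more than one neuron is nonnegative for less than a fraction $1/\gamma$ of the period. Then, for large $N$, the realization has a stable limit cycle. If no small cell vanishes on the cycle, this limit cycle persists under small changes of $W$.*

*Proof.* **Step 1: synchronized cells.** The states that are constant on each cell form an invariant subspace of (2). On it, put $u_k=Ny_k$ and $\sigma=\sum_ku_k^+-1$. Then
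$$\dot y_i=-y_i+\gamma y_i^++\sum_sA_{is}y_s^++\sum_k(w_{ik}+o(1))u_k^+-\gamma N\sigma-\gamma\sum_s|s|y_s^+ .\tag{5}$$
The last two terms cancel in any difference $y_i-y_k$.

We follow solutions that start near the cycle with $\sigma$ near $0$. Below, $o(1)$ refers to $N\to\infty$ with this neighborhood shrinking, and $\Delta$ denotes the difference of two nearby solutions. If $\nu\ge1$ pools are positive, then $\dot\sigma=-\nu\gamma N^2\sigma+O(N)$, so
$$|\sigma(t)|\le e^{-N^2t}|\sigma(0)|+O(1/N).\tag{6}$$

For each change from $k$ to $l$, call the passage from $u_l-u_k=-2$ to $u_l-u_k=2$ a *handover*. Call the intervals between handovers *leads*. On the two bounding sections, use the coordinates $\sigma$ and $\zeta=(y_i-y_k)_{i\ne k,l}$.

*Leads.* Only the leader $k$ is a positive pool, and $y_k=(1+\sigma)/N$. The vector $z=(y_i-y_k)_{i\neq k}$ obeys (4) up to $o(1)$, so it tracks the cycle and reaches the next section transversally. Moreover,
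$$\Delta\dot z=J(t)\Delta z+O(|\Delta\sigma|),\qquad \Delta\dot\sigma=-(\gamma N^2+O(N))\Delta\sigma+O(N)|\Delta z| .$$
Here $J$ is built from difference quotients of $[\,\cdot\,]_+$, so it is within $o(1)$ in $L^1$ of an allowed linearization. The second equation gives
$$|\Delta\sigma(t)|\le e^{-N^2t/2}|\Delta\sigma(0)|+O(1/N)\sup_{[0,t]}|\Delta z| .$$
Applied to time shifts, this also gives $\dot\sigma=o(1)$ at the exit. By Gronwall's inequality, a lead therefore sends $(\Delta\zeta,\Delta\sigma)$ to $(\mathcal L\Delta\zeta,0)$, with error $o(|\Delta\zeta|+|\Delta\sigma|)$. Here $\mathcal L$ is an allowed linearization of the corresponding passage of (4).

*Handovers.* Put $h=u_l-u_k$, and let primes denote derivatives in the time $Nt$. Then
$$h'=\sum_s(A_{ls}-A_{ks})y_s^++(w_{lk}-w_{kk})u_k^++(w_{ll}-w_{kl})u_l^++o(1),$$
$$\zeta'=O(1/N),\qquad u_k'=-\gamma N\sigma+O(1).$$
The error terms have Lipschitz constants of the same orders in $(\zeta,h,u_k)$. Since $u_k^++u_l^+=1+\sigma$, the rate $h'$ is within $o(1)$ of a convex combination of the two positive one-sided derivatives at the change. So the handover takes bounded rescaled time.

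We have $\Delta\sigma=\alpha\Delta u_k+O(|\Delta h|)$ with $\alpha\in[1,2]$. Hence $|\Delta u_k|\le|\Delta u_k(0)|+C\sup(|\Delta h|+|\Delta\zeta|)$, with the supremum over earlier times. Gronwall's inequality now bounds all differences by a constant times the initial difference. At the exit, all velocities are bounded, by (6). Thus the handover map is Lipschitz uniformly in $N$, and it changes $\Delta\zeta$ by $O(1/N)$ times the initial difference.

Compose these maps around the cycle, ending with a lead. By stability, the result is a contraction on a small fixed ball, and it moves the center by an amount tending to $0$. Its fixed point gives a periodic orbit of (5), which converges to the cycle as $N\to\infty$.

**Step 2: the whole network.** Fix a large $N$. The difference $\xi$ between two neurons of one cell satisfies
$$\dot\xi=-\xi+(\gamma+o(1))\chi(t)\xi,$$
where $\chi\in[0,1]$ vanishes when both neurons are negative. Near the orbit, the assumption on time fractions makes $|\xi|$ shrink by a fixed factor in each period. One representative from each cell obeys (5) up to an error $O(\max|\xi|)$. Since the return map of (5) contracts, the distance to the orbit decays geometrically.

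**Step 3: persistence.** If no small cell vanishes, zeros on the orbit occur only for the two pools in a handover. Suppose one of them, say $u_k$, vanishes on a set of positive measure. Almost everywhere on that set, $u_k'=u_k''=0$ and $|\sigma'|=|h'|$, and all velocities are bounded. But then $u_k''=-\gamma N\sigma'+O(1)\neq0$, a contradiction.

So the orbit meets the thresholds on a null set of times. Consequently, as the state and $W$ approach their given values, the difference quotients of the full return map converge to a single linear map. Its spectral radius is less than $1$ by Step 2. In an adapted norm, the return map for nearby $W$ is thus a contraction of a small ball into itself. ∎

## 5 Main results: limit cycles in CTLNs

Let $K$ be the clique in Theorem 3, with $m\ge2$ vertices. Put
$$\gamma=1+\delta,\qquad c=(m-1)(\varepsilon+\delta),\qquad\lambda=\delta+c .$$
At first we represent $K$ by a single variable $a$. We denote the pool variables by $p_0,\dots,p_L$.

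The mechanism is as follows. While $V\approx0$, the clique grows like $e^{\lambda t}$ and charges $p_0$. When $p_0$ takes the lead, it quickly loads a cell $b$ to a level $Q(a)$. This load is discharged through a cell $f$ and the pool $p_1$, which subtracts $Q(a)$ from both $a$ and $p_0$. Because $Q(a)/a$ increases with $a$, the amplitude is stabilized. The other pools only pass the lead along, so that none of the added cells is active for long.

### 5.1 The switched system

Let
$$\phi(s)=\bigl(1+(1+\lambda)s/c\bigr)^{\lambda/(1+\lambda)} .$$
This function is increasing, strictly concave and sublinear, with $\phi(0)=1$ and $\phi'(0)=\lambda/c>1$. So there is $s_*>0$ with $\phi(s_*)=1+s_*$ and $0<\phi'(s_*)<1$. Put $q=s_*/(1+s_*)$, and choose an integer $d$ with $1<qd<2$. Necessarily $d\ge2$. Define
$$Q=Q(a)=\frac{2(a-1)}d,\qquad T(a)=\frac1\lambda\log\phi\Bigl(\frac Q{a-Q}\Bigr),\qquad\psi(a)=(a-Q)e^{\lambda T(a)} .$$
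At $a_*=2/(2-qd)>2$ we have $Q=qa_*$, so $\psi(a_*)=a_*$. Also, with $\phi$ and $\phi'$ evaluated at $s_*$,
$$\psi'(a_*)=\bigl(1-\tfrac2d\bigr)(\phi-s_*\phi')+\tfrac2d\phi'=1-(1-\phi')(1+s_*)\bigl(\tfrac2d-q\bigr)\in(0,1).\tag{7}$$

Choose $\eta$, the reciprocal of a positive integer, with $\eta Q(a_*)/c<T(a_*)/\gamma$. Put $t_j(a)=\log(1+j\eta Q(a)/c)$, and choose $L$ with $t_{L-1}<T\le t_L$ at $a_*$. Then $L\ge2$. At $a_*$, the points $t_1,\dots,t_{L-1}$ cut $[0,T]$ into intervals shorter than $T/\gamma$.

Let $n$ be a large multiple of $1/\eta$, and put $\kappa=n^{-7}$. The small cells are $a,b,f,r_1,\dots,r_{L-1}$. For $1\le j<L$, the inputs in (4) are
$$\begin{aligned}
I_a&=I_{p_0}=ca^+, & I_{p_1}&=c\mathbb 1_0+dcb^++9ncf^+,\\
I_b&=n^3\mathbb 1_0, & I_{r_j}&=(c+\kappa)\mathbb 1_j+9(1-\eta)ncf^+,\\
I_f&=2ncb^+, & I_{p_{j+1}}&=c\mathbb 1_j+9(1-\eta)ncf^++ncr_j^+ .
\end{aligned}\tag{8}$$

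**Lemma 10.** *For large $n$, system (8) has a stable transversal cycle of period $T(a_*)+o(1)$. On it, $a>0$ and pool $0$ leads for time $O(n^{-3})$. Every variable except $a$ is nonnegative for less than a fraction $1/\gamma$ of the period.*

*Proof.* Put $g_j=r_j-p_{j+1}$. Fix a small $\rho>0$. In the section $p_0=p_L=0$, consider the convex set $\Omega$ given by
$$|a-a_*|\le\rho,\qquad |b|,|f|\le n^{-4},\qquad -n^{-4}\le p_j\le0,\qquad 0\le g_j\le\kappa\qquad(1\le j<L).$$
Give $\Omega$ the maximum norm in the coordinates $(a,n^4b,n^4f,n^4p_j,n^5g_j)$.

Start in $\Omega$ with leader $0$, and write $a_0$ for the initial value of $a$. *Phase $j$* is the time during which pool $j$ leads. We write $O^*(\epsilon)$ for a function of the initial point whose supremum and Lipschitz constant are both $O(\epsilon)$. Solutions are compared at equal times from the start of the current phase. The quantities $Q,T,t_j$ are evaluated at $a_0$.

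*The gaps $g_j$.* By (8),
$$\dot g_j=-g_j-(nc-\gamma)r_j^++\kappa\mathbb 1_j .\tag{9}$$
Since $r_j\le g_j$, the bounds $0\le g_j\le\kappa$ persist. So $r_j>0$ requires $p_{j+1}>-\kappa$, and $ncr_j^+=O(n\kappa)$ always.

The estimates below show that, before phase $j+1$, we have $p_{j+1}>-\kappa$ only in two windows of length $O(\kappa)$. These lie at the start of phase $0$ and at the end of phase $j$. In the equation for the difference of two nearby solutions, $ncr_j^+$ therefore contributes a coefficient of $L^1$ norm $O(n\kappa)$. Its effect before phase $j+1$ is thus $O^*(n\kappa)$. Phase $j$ has length bounded below, so (9) gives
$$g_j\asymp\kappa\quad\text{and}\quad g_j=O^*(n^{-5})\qquad\text{at the end of phase } j.\tag{10}$$

*Phase 0.* Here $V=ca$. For bounded $\vartheta=n^3t$, integration gives
$$a=a_0+O^*(n^{-3}),\qquad b=\vartheta+O^*(n^{-3}),\qquad f=c\vartheta^2n^{-2}+O^*(n^{-3}),$$
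$$n^3p_1=c(1-a_0)\vartheta+\tfrac12dc\vartheta^2+O^*(1/n),\qquad n^3p_j=-ca_0\vartheta+O^*(1/n)\quad(j\ge2).$$
The $\vartheta$-derivatives of the last two errors are $O(1/n)$. So $p_1$ first decreases, and then returns to zero at $\vartheta=Q+O^*(1/n)$.

At that moment $b=Q+O^*(1/n)$ and $0<f=O^*(n^{-2})$. The derivative of $p_1-p_0$ is $c(a_0-1)+o(1)$ just before the change and $c(a_0-2)+o(1)$ just after. Both are positive.

*Phase 1.* Reset the clock to $t=0$. While $b,f\ge0$,
$$V=dcb+9ncf,\qquad\dot b=\delta b-V,\qquad\dot f=\delta f+2ncb-V .$$
This linear field points into the cone $0\le f\le b/2$ on both boundary rays. Hence $b$ and $f$ stay positive, and $b$ decreases. Its matrix, divided by $nc$, tends to $\left(\begin{smallmatrix}0&-9\\2&-9\end{smallmatrix}\right)$, which has eigenvalues $-3$ and $-6$. Therefore $b,f=O^*(e^{-2nct})$.

Put $\tilde a=a-b$, $\tilde p_0=p_0-b$, and $\tilde p_j=p_j-\eta b$ for $j\ge2$. The terms containing $nf$ cancel, leaving
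$$\dot{\tilde a}=\lambda\tilde a+cb,\qquad \dot{\tilde p}_0=-\tilde p_0+c\tilde a+(c-\gamma)b,$$
$$\dot{\tilde p}_{j+1}=-\tilde p_{j+1}+c\mathbb 1_j-\bigl(\eta\gamma+(1-\eta)dc\bigr)b+ncr_j^+ .$$
The terms containing $b$ contribute $O^*(1/n)$. Up to errors $O^*(1/n)$, we obtain
$$\begin{gathered}
\tilde a=(a_0-Q)e^{\lambda t},\qquad 
\tilde p_0=e^{-t}\Bigl(-Q+c(a_0-Q)\frac{e^{(1+\lambda)t}-1}{1+\lambda}\Bigr),\\
\tilde p_{j+1}=-\eta Qe^{-t}+c\,[1-e^{t_{j-1}-t}]_+ .
\end{gathered}\tag{11}$$
The expression for $\tilde p_0$ first vanishes at $T$. The one for $\tilde p_{j+1}$ first vanishes at $t_j$, with derivative $c$.

We check that no pool takes over while $b$ is still large. Initially $dcb=2c(a_0-1)+o(1)$, which exceeds $ca_0$ by a fixed margin, and $ca_0>c$. So for some fixed $\epsilon_0>0$, every other pool has input below $V$ as long as $b\ge(1-\epsilon_0)Q$. Afterwards, (11) and $b\le(1-\epsilon_0)Q$ keep these pools negative on a fixed time interval. By its end, $b$ is exponentially small in $n$. Phase 1 thus ends at $t_1+O^*(1/n)$, when $p_2$ reaches zero.

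*Phase $j+1$, for $1\le j<L$.* At the start, $r_j=g_j$ satisfies (10). During the phase,
$$\dot r_j=-(nc-\delta)r_j,\qquad V=ncr_j+9(1-\eta)ncf^+ .$$
The small cells that sustained the previous leader are $b$ and $f$ if $j=1$, and $r_{j-1}$ otherwise. At the start they are exponentially small, in the $O^*$ sense, whereas $V\asymp n\kappa$. So the change of leader is transversal, and these cells turn negative within an exponentially short time. After that, they and $p_j$ receive no input, and stay negative until the next phase $0$.

The integral of $V$ over the phase is $O^*(n^{-5})$. Hence all variables retired in this way remain $O^*(n^{-5})$. Also, (11) continues to hold for $a$, $p_0$ and the pools that have yet to lead. The phase ends at $t_{j+1}+O^*(1/n)$ if $j+1<L$, and at $T+O^*(1/n)$ if $j+1=L$. At its end $g_j=r_j$ is positive and exponentially small. By (9), it remains so, in the $O^*$ sense, until the return to the section.

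*The return map.* At the end of phase $L$, the derivative of $p_0-p_L$ is $ca+o(1)>0$ on both sides. The return map sends $a_0$ to $\psi(a_0)+O^*(1/n)$. Its other rescaled coordinates are $O^*(1/n)$, with $p_j<0<g_j<\kappa$. By (7), it is a contraction of $\Omega$ into its interior. Its fixed point gives a transversal cycle.

On this cycle $a>0$, and each other small cell has two zeros. The cells $b$ and $f$ cross upward in phase $0$ and downward at the start of phase $2$. (For $f$, note that its forcing $2ncb^+-ca$ changes sign only once in phase $0$.) The cell $r_j$ crosses upward just before phase $j+1$ and downward just after it. So the only linearized return map is the derivative of our contraction, and the cycle is stable.

Finally, apart from time $o(1)$, each variable other than $a$ is nonnegative during at most one phase. The choice of $\eta$ gives the required fraction. ∎

### 5.2 Building the graph

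*Proof of Theorem 3.* Replace the cell $a$ by the vertices of $H$, each forming a one-neuron cell, with $A_{vu}=\varepsilon+\delta$ for each edge $u\to v$. Fix $v_0\in K$, and let pool $0$ receive input from the $m-1$ vertices of $K\setminus\{v_0\}$.

The cycle of Lemma 10 extends to this system. Put $y_v=a$ for $v\in K$. A vertex $v\notin K$ has $m_v\le m-1$ in-neighbors in $K$, because $K$ has no target. Let $y_v$ be the periodic solution of
$$\dot y_v=-y_v+m_v(\varepsilon+\delta)a-V .$$
If $m_v=m-1$, then $y_v=p_0$, and we call $v$ *tied*. Otherwise $y_v<p_0$ at all times. In both cases $y_v^+=0$, so we have a solution.

To check stability, let $\xi$ collect the differences $y_v-y_{v_0}$ for $v\in K\setminus\{v_0\}$, and $y_v-p_0$ for tied $v$. A tied vertex vanishes only in phase $0$, when $p_0\equiv0$. So in every allowed linearization, $\xi$ obeys a closed system
$$\dot\xi=(\Lambda+O(1)\mathbb 1_0)\,\xi .$$
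Here $\Lambda$ is triangular with diagonal entries $-\varepsilon$ and $-1$, and neither $\Lambda$ nor the $O(1)$ bound depends on $n$. Since $\xi\equiv0$ on the cycle, switching times contribute no correction. Phase $0$ lasts $O(n^{-3})$, so for large $n$ these systems contract uniformly over a period in one norm.

When $\xi=0$, the variables of (8) follow the linearization from Lemma 10. The untied vertices outside $K$ affect nothing, and contract at rate $1$. Thus the linearized return maps are block triangular, with contracting diagonal blocks and bounded off-diagonal blocks. Weighting the three blocks gives a norm in which they all contract.

Now fix $n$. Take independent sets with $2n(m-1)$ vertices for $b$, $9n(m-1)$ for $f$, $n(m-1)$ for each $r_j$, and $N^2$ for each pool. Join $K\setminus\{v_0\}$ to all of pool $0$, and translate the remaining terms of (8) as follows.

- For a term $Ay_s^+$ in $I_i$, join $A/(\varepsilon+\delta)$ vertices of cell $s$ to every vertex of cell $i$. This number is an integer and is at most $|s|$.
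- For a term $w\mathbb 1_k$ in $I_i$, join $\lfloor Nw/(\varepsilon+\delta)\rfloor$ vertices of pool $k$ to every vertex of cell $i$.

In a CTLN, $W_{vu}+\gamma$ is $\varepsilon+\delta$ on edges and $0$ on non-edges, so these CTLNs form a realization. All new edges go forward in the order
$$H,\ p_0,\ b,\ f,\ p_1,\ r_1,\ p_2,\ \dots,\ r_{L-1},\ p_L .$$
The graph is therefore a feedforward extension of $H$, and Lemma 9 gives a stable limit cycle for large $N$. ∎

*Proof of Corollary 4.* A feedforward extension adds only one-vertex components. If each larger component of $H$ has a target, then all terminal components of the extension are sinks and all others have targets, so Theorem 2 applies. Otherwise Theorem 3 applies. ∎

## 6 Main results: competitive TLNs

In a general competitive TLN, a source that has fallen silent can recover. This permits a much simpler oscillator.

*Proof of Theorem 5.* Take $\gamma=1$, two pools $p_1,p_2$, and a single neuron $b$. Let $h=2/(e^2-1)<1/3$. For a small $\alpha>0$, put
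$$I_{p_1}=0,\qquad I_b=(\mathbb 1_1-\mathbb 1_2)/\alpha,\qquad I_{p_2}=\alpha b^+-(2+h)\mathbb 1_1-(2-h)\mathbb 1_2 .$$
Set $z=p_1-p_2$ and $X=\alpha b-2$. While $X>-2$, system (4) becomes
$$\begin{aligned}
\dot X&=1, & \dot z&=-z-X+h &&(z>0),\\
\dot X&=-1-\alpha(X+h), & \dot z&=-z-X-h &&(z<0).
\end{aligned}$$

First take $\alpha=0$ in these planar equations. They are then symmetric under $(X,z)\mapsto(-X,-z)$. The upper arc from $(X_0,0)$, for $X_0$ near $-1$, is
$$z=h+1-X-(h+1-X_0)e^{X_0-X}.$$
For $X_0=-1$, this concave function returns to zero at $X=1$. There the one-sided derivatives $\dot z=-1\pm h$ are both negative. By symmetry we have a transversal cycle.

Implicit differentiation shows that the half-return map has derivative $-e^{-2}(1+h)/(1-h)$, of absolute value less than $2e^{-2}<1$. By the implicit function theorem, a stable transversal cycle with $X>-2$ exists for some small $\alpha\in(0,1)$. On it $b>0$, and each pool leads for only part of the period.

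To realize this system, single out two neurons $u,v$ of pool 1 and call its other neurons *ordinary*. Set all off-diagonal weights to $-1$, with these exceptions:

| From | To | Weight |
|---|---|---|
| ordinary neurons of pool 1 | $b$ | $-1+1/(\alpha N)$ |
| ordinary neurons of pool 1 | pool 2 | $-1-(2+h)/N$ |
| $b$ | pool 2 | $-1+\alpha$ |
| pool 2 | $b$ | $-1-1/(\alpha N)$ |
| pool 2 | pool 2 | $-1-(2-h)/N$ |

For large $N$ all these weights are negative. By Lemma 9, the TLN has a stable limit cycle that persists under small changes of $W$.

Now perturb the entries equal to $-1$. Raise those in row $v$ slightly, and lower the others slightly. The edges then run from the ordinary neurons to $b$, from $b$ to pool 2, and from every other neuron to $v$. This graph is in DAG1. If we raise $W_{uv}$ instead of lowering it, then $\{u,v\}$ is a 2-clique with no outgoing edges, and the graph is in DAG2. Each choice gives a nonempty open set of weights. ∎

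These open sets contain nondegenerate networks. In those networks the limit cycle coexists with the unique, stable fixed point given by [2, Corollary 1.9].

## 7 Conclusion and open questions

In a CTLN, activity drains out of the non-terminal components whenever each of them has a target, whatever their internal wiring. A single clique without a target can instead drive a feedforward network into stable oscillation. Our oscillating networks are large, and the proofs give no explicit bound on their size.

**Question 1.** What is the smallest graph with no proper directed cycle whose CTLN has a stable limit cycle for some parameters?

**Question 2.** Which graphs $H$ have the property that all trajectories converge in every feedforward extension? Corollary 4 answers this when the components of $H$ are cliques.

**Question 3.** The graph in Theorem 3 depends on $\varepsilon$ and $\delta$. For a fixed graph with no proper directed cycle, do dynamic attractors disappear once $\delta$ is large enough?
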